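\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Cleanup}{\textsc{Cleanup}}

\title{Acknowledgement-Based Backoff with Costly Collisions\\[4pt]
\large The Optimal Tradeoff under Batched Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backoff algorithms let packets share a channel with no feedback beyond acknowledgements. Anderton, Chakraborty, and Young proposed charging $D$ slots for each collision, and they analyzed four backoff algorithms on a single batch of $n$ packets. The best of these takes total time $\Theta(nD)$. They asked for the optimal tradeoff between collisions and slots.

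We answer this question for \defn{acknowledgement-based} algorithms, in which $n$ is unknown and each packet learns only the outcome of its own transmissions, leaving once it succeeds. For every fixed $\gamma\in(0,1]$, consider algorithms that incur at most $\gamma n$ collisions with high probability as $n\to\infty$. The best high-probability guarantee on their number of slots is $\Theta(ne^{1/\gamma})$, with constants independent of $\gamma$.

It follows that, for known $D$, the optimal guarantee on total time is $(1+o(1))\,nD/\ln D$, where the $o(1)$ term vanishes as $D$ grows. A new algorithm attains this bound whenever $D\le\exp(n^{1/5})$, and every acknowledgement-based algorithm needs this much expected time for infinitely many $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\defn{Binary exponential backoff (BEB)}~\cite{MB76} is the standard way for devices to take turns on a shared channel. Part of its appeal is how little it needs to know. A sender does not know how many competitors it has, and it decides when to try again using only the fact that no acknowledgement came back.

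Theory has traditionally judged backoff algorithms by the number of slots they use. For a \defn{batch} of $n$ packets that start together, BEB uses $\Theta(n\log n)$ slots. \textsc{Log-Backoff} (LB) and \textsc{LogLog-Backoff} (LLB) use fewer~\cite{BFHKL05}, and \textsc{Sawtooth-Backoff} (STB) uses $\Theta(n)$~\cite{GT92,GL85}. However, Anderton, Chakraborty, and Young~\cite{ACY} found that all three lose to BEB in WiFi simulations, because a collision takes much longer than an empty slot. They introduced a model in which each collision costs $D$ slots, and they showed that each of the four algorithms has $\Omega(n)$ collisions. The best total time among them is the $\Theta(nD)$ of STB.

Their paper closes by asking how collisions and slots can best be traded against each other. Later work~\cite{BCY24} obtains cost $\tilde O(n\sqrt D)$ from a stronger channel, on which every packet is told whether each slot was empty, successful, or a collision. With the feedback used by the algorithms of~\cite{ACY}, we know of no earlier bound below $\Theta(nD)$. This leaves the question: {\it With acknowledgements alone, how many slots does it take to avoid collisions?}

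\subsection{The Theoretical Model}\label{sec:model}

Time consists of slots $1,2,\dots$, and $n$ packets are active at the start. The value of $n$ is unknown, and no bound on it is given. We use the three assumptions of~\cite{ACY}, with their labels.
\begin{itemize}[leftmargin=5mm]
\item {\bf A0.} One packet fits in one slot.
\item {\bf A1.} A packet that is the only sender in a slot \defn{succeeds}. A slot with two or more senders is a \defn{collision}, and all of its senders fail.
\item {\bf A2$^*$.} Each collision is charged $D\ge1$ slots.
\end{itemize}
Let $\cW$ be the number of slots until the last packet succeeds; these are the contention-window slots of~\cite{ACY}. Let $\cC$ be the number of collisions. The \defn{execution time} is
\[
\cT=\cW+\cC\cdot D .
\]
An algorithm may depend on $D$, as in~\cite{BCY24}. Packets measure time by counting slots, so the charge for a collision gives them no information.

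An algorithm is \defn{acknowledgement-based} if a packet learns only whether its own transmissions succeed, and it leaves as soon as one does. Such a packet may as well toss all its coins in advance. This determines its \defn{schedule}, the set of slots in which it would send if it never succeeded. Thus, an algorithm is an arbitrary distribution over schedules, not depending on $n$, from which the packets draw independently. BEB, LB, LLB, and STB, as analyzed in~\cite{ACY}, all have this form.

We write $\lg$ for the base-$2$ logarithm and $[n]$ for $\{1,\dots,n\}$. An event holds \defn{with high probability (w.h.p.)} if it fails with probability $O(n^{-c})$ for every constant $c$.

\subsection{Our Main Message}

An acknowledgement-based algorithm can make the number of collisions per packet as small as desired, but the price in slots is exponential. We determine this price up to a constant factor.
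\begin{itemize}[leftmargin=5mm]
\item {\bf Upper bound (Section~\ref{sec:upper}).} For large $n$ and $n^{-1/5}\le\gamma\le1$, a new algorithm, \textsc{Staggered-Backoff} (SGB), has $\cC\le\gamma n$ and $\cW\le e^{1/\gamma+10}n$, both w.h.p.\ and in expectation.
\item {\bf Lower bound (Section~\ref{sec:lower}).} Fix $0<\gamma<1/30$ and $R$. If an acknowledgement-based algorithm has $\cC\le\gamma n$ and $\cW\le Rn$ with probability tending to $1$ as $n\to\infty$, then $R\ge e^{1/\gamma-13}$.
\item {\bf Execution time (Section~\ref{sec:apply}).} For large known $D\le\exp(n^{1/5})$, SGB has $\cT\le(1+o(1))\,nD/\ln D$ w.h.p.\ and in expectation, where $o(1)$ refers to $D\to\infty$. No acknowledgement-based algorithm achieves a smaller leading constant for all large $n$.
\end{itemize}
Table~\ref{table:bounds} compares these bounds with those of~\cite{ACY}. They do not apply to packets that listen to the channel; we return to that setting in Section~\ref{sec:discussion}.

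\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Algorithm} & $\cW$ & $\cC$ & $\cT$\\
\hline
BEB & $\Theta(n\log n)$ & $\Theta(n)$ & $\Theta(nD+n\log n)$\\
LB & $\Theta\big(\frac{n\log n}{\log\log n}\big)$ & $\Theta\big(\frac{n\log n}{\log\log n}\big)$ & $\Theta\big(\frac{nD\log n}{\log\log n}\big)$\\
LLB & $\Theta\big(\frac{n\log\log n}{\log\log\log n}\big)$ & $\Theta\big(\frac{n\log\log n}{\log\log\log n}\big)$ & $\Theta\big(\frac{nD\log\log n}{\log\log\log n}\big)$\\
STB & $\Theta(n)$ & $\Theta(n)$ & $\Theta(nD)$\\
\hline
SGB, tuned to $\gamma$ & $O(ne^{1/\gamma})$ & $\le\gamma n$ & $\le\gamma nD+O(ne^{1/\gamma})$\\
SGB, tuned to $D$ & $O\big(\frac{nD}{\log^2D}\big)$ & $\le(1+o(1))\frac{n}{\ln D}$ & $\le(1+o(1))\frac{nD}{\ln D}$\\
\hline
\end{tabular}
\caption{High-probability bounds for a batch of $n$ packets. The first four rows are as given in~\cite{ACY}. The last two are new; they assume $n^{-1/5}\le\gamma\le1$ and large $D\le\exp(n^{1/5})$, respectively.}\label{table:bounds}
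\end{table}

\section{Staggering a Single Batch}\label{sec:alg}

We first explain why a new choice of window sizes is not enough. Call an algorithm \defn{windowed} if it divides time into a fixed sequence of finite windows, and every active packet sends in one uniformly random slot of every window. All the algorithms of~\cite{ACY} are windowed. Let
\[
\phi_m(p)=1-(1-p)^m-mp(1-p)^{m-1}
\]
be the probability that at least two of $m$ packets choose a slot, if each does so independently with probability $p$. This is nondecreasing in $m$ and in $p$.

\begin{proposition}\label{prop:windowed}
For every windowed algorithm, there are infinitely many $n$ for which $E[\cC]\ge n/6$ and $\Pr(\cC\ge n/12)\ge1/3$.
\end{proposition}
\begin{proof}
Let $s\ge10$ be the total size of some initial sequence of windows, and let $n=3s$. Each of these windows has size at most $s$ and begins with at least $2s$ active packets. Hence each of their slots is a collision with probability at least $\phi_{2s}(1/s)\ge1-3e^{-2+1/s}>1/2$. The number of collisions in these windows is at most $s$ and has mean at least $s/2$. It is therefore at least $s/4$ with probability at least $1/3$.
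\end{proof}

SGB leaves the windowed class by letting each packet skip most windows. It takes an integer parameter $\ell\ge2$ and is specified in Figure~\ref{fig:sgb}. The probabilities in a main window telescope to $1$, so they form a distribution.

\begin{figure}[t]
\begin{tcolorbox}[colback=white]
{\bf Staggered-Backoff with parameter $\ell$}\smallskip

Each packet chooses $r\in\{0,\dots,\ell-1\}$ uniformly at random. It then executes stages $k=0,1,2,\dots$ until it succeeds. Stage $k$ has two parts.
\begin{itemize}[leftmargin=5mm]
\item {\it Main window.} There are $2^k$ slots, with labels $2^k,\dots,2^{k+1}-1$. If $k\equiv r\pmod\ell$, send in exactly one of them, choosing label $s$ with probability $\lg(1+1/s)$. Otherwise, stay silent.
\item {\it Cleanup.} Let $j=k-\ell-14-\lfloor2\lg\ell\rfloor$. If $j\ge1$, execute $\Cleanup(j)$.
\end{itemize}
$\Cleanup(j)$: Let $h=\lceil j/2\rceil$. Use one window of each size $2^j,2^{j-1},\dots,2^{h+1}$ (none if $j=h$), followed by $2^{j-h}$ windows of size $2^h$. In each window, send in one uniformly random slot.
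\end{tcolorbox}
\caption{The algorithm SGB. All random choices are independent.}\label{fig:sgb}
\end{figure}

\medskip\noindent{\bf Design Choices.} The main windows have the same sizes as in BEB, but only about a $1/\ell$ fraction of the packets attend each one. This divides the number of collisions by roughly $\ell$. In exchange, a packet may wait through $\ell$ doublings for its turn. The slight bias within a window makes the sending probability a smooth function of the label, which we use to obtain the exact exponent.

The few packets that fail in an uncrowded main window cannot afford another $\ell$ doublings. The cleanup, a variant of one run of STB, finishes them. It is smaller than the main window by a factor of order $\ell^22^\ell$, so we can afford a collision in every cleanup slot.

\section{Upper Bounding Collisions and Slots in SGB}\label{sec:upper}

We use two standard tools. The first is the inequality $2u\le e^u-e^{-u}$ for $u\ge0$, rewritten with $1+x=e^{2u}$.

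\begin{fact}\label{fact:log}
For $x\ge0$, $\ln(1+x)\le x/\sqrt{1+x}$.
\end{fact}

\begin{fact}[Method of Bounded Differences; see~\cite{DP09}]\label{fact:mobd}
Let $f$ be a function of $m$ independent random variables, and suppose that changing any one variable changes $f$ by at most $c$. Then $\Pr(f>E[f]+t)\le e^{-2t^2/(mc^2)}$ for all $t>0$.
\end{fact}

Throughout this section, $n$ exceeds a sufficiently large absolute constant and $n^{-1/5}\le\gamma\le1$. We set
\[
\ell=\left\lceil\frac{1+1/\gamma}{\ln2}\right\rceil,\qquad L=\ell\ln2,\qquad i_0=\lceil\lg n\rceil+10 .
\]
Then $\ell\le4/\gamma\le4n^{1/5}$ and $2^{10}n\le2^{i_0}<2^{11}n$. The value $i_0$ appears only in the analysis, and all hidden constants are absolute.

The \defn{plan} of a packet is the set of labels of the main-window slots in its schedule. Plans are independent, and each contains label $s\ge1$ with probability
\begin{equation}\label{eq:ps}
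p_s=\frac{\ln(1+1/s)}{L}\le\frac{1}{L\sqrt{s(s+1)}},
\end{equation}
by Fact~\ref{fact:log}.

The argument has three steps. Lemma~\ref{lem:main} bounds the collisions in main windows. Lemma~\ref{lem:cleanup} shows that a cleanup finishes any small enough set of packets. Lemma~\ref{lem:finish} shows that the set of survivors is small enough by stage $i_0+\ell-1$.

\begin{lemma}\label{lem:main}
The expected number of collisions over all main windows is at most $n/L$. With probability $1-e^{-\Omega(n^{1/6})}$, the main windows of stages $0,\dots,i_0+\ell-1$ contain at most $n/L+n/(4\ell^2)$ collisions.
\end{lemma}
\begin{proof}
A main-window slot can be a collision only if its label lies in at least two plans. By~\eqref{eq:ps}, $p_s\le\min\{1,1/(Ls)\}$. The expected number of such labels is therefore
\[
\sum_{s\ge1}\phi_n(p_s)\le\int_0^\infty\phi_n\Big(\min\Big\{1,\frac1{Lx}\Big\}\Big)\,dx
=\frac1L+\frac1L\int_0^1\frac{\phi_n(p)}{p^2}\,dp .
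\]
The last integrand is the derivative of $-(1-(1-p)^n)/p$, so the last integral equals $n-1$. This gives the bound $n/L$.

Now count only the labels from stages $0,\dots,i_0+\ell-1$ that lie in at least two plans. A plan has at most $\lceil i_0/\ell\rceil+1=O(\log n)$ labels in these stages, so replacing one plan changes the count by $O(\log n)$. By Fact~\ref{fact:mobd}, the count exceeds its mean by more than $n/(4\ell^2)$ with probability at most $\exp(-\Omega(n/(\ell^4\log^2n)))$. The claim follows from $\ell\le4n^{1/5}$.
\end{proof}

\begin{lemma}\label{lem:cleanup}
$\Cleanup(j)$ has at most $3\cdot2^j$ slots. If $j$ is sufficiently large and at most $2^j/8$ packets enter it, then all of them succeed with probability $1-\exp(-\Omega(2^{j/2}))$.
\end{lemma}
\begin{proof}
The decreasing windows have fewer than $2\cdot2^j$ slots, and the equal windows have $2^j$.

Suppose that $m\le w/8$ packets enter a window of size $w$. The expected number that fail is at most $m^2/w\le w/64$. Moving one packet changes this number by at most $2$. By Fact~\ref{fact:mobd} with $t=3w/64$, more than $w/16$ packets fail with probability at most $e^{-9w/1024}$. Otherwise, the hypothesis holds again for the next window, of size $w/2$.

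Thus, except with probability at most $j\exp(-9\cdot2^h/1024)$, at most $2^h/8$ packets reach the equal windows. In each of these, an active packet fails with conditional probability at most $1/8$. The probability that some packet fails in all of them is at most $2^h\cdot8^{-2^{j-h}}$. Both error terms are $\exp(-\Omega(2^{j/2}))$.
\end{proof}

\begin{lemma}\label{lem:finish}
For every $i\ge i_0$, the probability that some packet is active at the end of stage $i+\ell-1$ is $\exp(-\Omega(2^{i/5}))$.
\end{lemma}
\begin{proof}
Every plan has exactly one label in stages $i,\dots,i+\ell-1$. Let $Y$ be the number of packets for which this label also lies in another plan. Every other packet succeeds at that label or earlier, so at most $Y$ packets enter the cleanup of stage $i+\ell-1$. By~\eqref{eq:ps} and $n\le2^{i-10}$,
\[
E[Y]\le n^2\sum_{s\ge2^i}p_s^2\le\frac{n^2}{L^2}\sum_{s\ge2^i}\frac1{s(s+1)}=\frac{n^2}{L^22^i}\le\frac{3\cdot2^{i-20}}{\ell^2}.
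\]
Changing one packet's label changes $Y$ by at most $2$. Fact~\ref{fact:mobd} with $t=2^{i-20}/\ell^2$ gives
\[
\Pr\big(Y>2^{i-18}/\ell^2\big)\le\exp\big(-\Omega(2^i/\ell^4)\big).
\]
The cleanup of this stage has parameter $j=i-15-\lfloor2\lg\ell\rfloor$, so
\begin{equation}\label{eq:j}
2^{i-15}/\ell^2\le2^j<2^{i-14}/\ell^2 .
\end{equation}
In particular, $j$ is large and $2^{i-18}/\ell^2\le2^j/8$. The choices made in the cleanup are independent of everything before it. If $Y\le2^{i-18}/\ell^2$, then by Lemma~\ref{lem:cleanup} a packet survives it with probability $\exp(-\Omega(2^{i/2}/\ell))$. Since $\ell\le4\cdot2^{i/5}$, both error terms are $\exp(-\Omega(2^{i/5}))$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n$ be sufficiently large and let $n^{-1/5}\le\gamma\le1$. On a single batch of $n$ packets, SGB with $\ell=\lceil(1+1/\gamma)/\ln2\rceil$ satisfies
\[
\cC\le\gamma n\qquad\text{and}\qquad\cW\le e^{1/\gamma+10}\,n
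\]
with probability $1-e^{-\Omega(n^{1/6})}$. The same bounds hold for $E[\cC]$ and $E[\cW]$.
\end{theorem}
\begin{proof}
With the stated probability, the conclusion of Lemma~\ref{lem:main} holds and, by Lemma~\ref{lem:finish}, all packets succeed by the end of stage $i_0+\ell-1$. By Lemma~\ref{lem:cleanup} and~\eqref{eq:j}, the number of cleanup slots up to that point is at most
\[
6\cdot2^{i_0-14}/\ell^2\le\frac{3n}{4\ell^2}.
\]
Counting all of them as collisions, we obtain
\[
\cC\le\frac nL+\frac n{\ell^2}\le\frac nL+\frac n{L^2}\le\frac n{L-1}\le\gamma n .
\]
The main windows up to that point have fewer than $2^{i_0+\ell}\le2^{12}e^{1+1/\gamma}n<e^{1/\gamma+9.4}n$ slots. Adding the cleanup slots gives the bound on $\cW$.

For the expectations, consider stage $i+\ell$ with $i\ge i_0$. It has $2^{i+\ell}$ main-window slots and $O(2^i)$ cleanup slots. By Lemma~\ref{lem:finish}, it is reached with probability $\exp(-\Omega(2^{i/5}))$. Summing over $i\ge i_0$, these stages add $o(2^\ell)$ main-window slots and $o(1)$ cleanup slots in expectation. The bound on $E[\cW]$ follows. Finally, Lemma~\ref{lem:main} gives $E[\cC]\le n/L+3n/(4\ell^2)+o(1)\le n/L+n/\ell^2\le\gamma n$.
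\end{proof}

\section{Lower Bounding Slots for Acknowledgement-Based Algorithms}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight. Let $0<\gamma\le1/30$, let $R>0$, and let $n_0$ be a positive integer. Call an acknowledgement-based algorithm \defn{$(\gamma,R)$-efficient from $n_0$} if the following hold for every batch size $n$ with $n_0\le n\le n_0e^{1/\gamma^2}$.
\begin{itemize}[leftmargin=5mm]
\item {\bf P1.} The expected number of collisions in slots $t\le Rn$ is at most $\gamma n$.
\item {\bf P2.} The expected number of packets that do not succeed in a slot $t\le Rn$ is at most $\gamma^2n$.
\end{itemize}

Here is the idea, stated informally. We follow one packet while other packets are added to the batch one at a time. The slot in which it succeeds can only move later (Lemma~\ref{lem:mono}). Each move can be charged to a new collision, so there are at most about $\gamma$ moves per unit of $\ln n$ (Lemma~\ref{lem:jumps}). On the other hand, the slot must usually lie between $\gamma n$ and $Rn$. It must therefore move about once in every $\ln(R/\gamma)$ units, which suggests $R=\Omega(\gamma e^{1/\gamma})$.

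This estimate is too small by a factor of $1/\gamma$. To recover that factor, we show that the slots between roughly $\gamma Rn$ and $Rn$ are of little help. If the packet often succeeds that late, then it also makes extra moves in quick succession (Lemmas~\ref{lem:late} and~\ref{lem:short}). The cost of these moves cancels the gain.

\subsection{Growing the Batch}

Draw schedules $S_1,S_2,\dots$ once. For a finite set $A$ of packets, consider the execution in which exactly the packets of $A$ are present and follow these schedules. Let $X_t(A)$ be the set of senders in slot $t$. For $i\in A$, let $\tau_i(A)$ be the slot in which $i$ succeeds, or $\infty$ if there is none. The only property of the schedules that we use is \defn{exchangeability}: their joint distribution is unchanged by permuting the packets.

\begin{lemma}\label{lem:mono}
If $A\subseteq B$, then $X_t(A)\subseteq X_t(B)$ for every $t$, and $\tau_i(A)\le\tau_i(B)$ for every $i\in A$.
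\end{lemma}
\begin{proof}
We prove the first claim by induction on $t$. Let $i\in X_t(A)$. Then $t\in S_i$, and every earlier slot of $S_i$ is a collision under $A$. By induction, these slots are also collisions under $B$, so $i\in X_t(B)$. It follows that every slot of $S_i$ before $\tau_i(A)$ is a collision under $B$, which gives the second claim.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:lower}, fix an algorithm that is $(\gamma,R)$-efficient from $n_0$. Set
\[
H=1/\gamma,\qquad Q=\lfloor H/2\rfloor,\qquad N=n_0\lceil e^{H^2/2}\rceil,\qquad M=QN .
\]
Since $H\ge30$, we have $Q\ge15$, $\;1/3\le\gamma Q\le1/2$, and $M\le n_0e^{H^2}$. Thus P1 and P2 hold for all batch sizes from $n_0$ to $M$. Let $\Lambda=\sum_{n=n_0}^N1/n$ and $\Lambda'=\sum_{k=n_0}^M1/k$. Then
\begin{equation}\label{eq:lambda}
\Lambda\le\Lambda'\le\Lambda+\ln Q\qquad\text{and}\qquad\Lambda'\ge H^2/2 .
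\end{equation}

Write $\tau(k)=\tau_1([k])$, which is nondecreasing in $k$ by Lemma~\ref{lem:mono}. A batch size $k$ is \defn{timely} if $\tau(k)\le Rk$. By P2 and exchangeability,
\begin{equation}\label{eq:timely}
\Pr(k\text{ is not timely})\le\gamma^2\qquad\text{for }n_0\le k\le M.
\end{equation}
A size $k$ with $n_0\le k<M$ is a \defn{jump} if it is timely and $\tau(k+1)>\tau(k)$. Let $Z$ be the number of jumps.

\begin{lemma}\label{lem:jumps}
$E[Z]\le\gamma(\Lambda'+1)$.
\end{lemma}
\begin{proof}
Let $g(k)$ be the expected number of slots $t\le Rk$ that are collisions under $[k]$. By Lemma~\ref{lem:mono}, every slot counted for $k$ is also counted for $k+1$.

Consider a packet $i\in[k]$ with $\tau_i([k])\le Rk$ and $\tau_i([k+1])>\tau_i([k])$. Slot $\tau_i([k])$ is a success under $[k]$ and a collision under $[k+1]$. Distinct packets give distinct slots, so the expected number of such packets is at most $g(k+1)-g(k)$. By exchangeability, $k$ is a jump with probability at most $(g(k+1)-g(k))/k$. Summing by parts and applying P1,
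\[
E[Z]\le\frac{g(M)}{M-1}+\sum_{k=n_0+1}^{M-1}\frac{g(k)}{k(k-1)}
\le\gamma\Big(1+\sum_{k=n_0}^{M-1}\frac1k\Big).\qedhere
\]
\end{proof}

\subsection{Late Successes Force Extra Jumps}

Let $n_0\le n\le N$. We call $n$ \defn{late} if $\tau(Qn)>2Rn$. Let $\cJ$ be the set of $n\in\{n_0,\dots,N\}$ that are both late and jumps. The next lemma says that, apart from an event of probability $O(\gamma)$, lateness can be traced to a single competitor that would already have displaced packet $1$ at batch size $n$.

\begin{lemma}\label{lem:late}
For $n_0\le n\le N$, we have $\Pr(n\text{ is late})\le3\gamma+Qn\Pr(n\in\cJ)$.
\end{lemma}
\begin{proof}
Split $[Qn]$ into $B=\{2,\dots,n\}$ and $G=\{1\}\cup\{n+1,\dots,Qn\}$. For $j\in G$, let $\pi_j=\tau_j(B\cup\{j\})$. Note that $\pi_1=\tau(n)$. Call $j\in G$ \emph{isolated} if $\pi_j\le Rn$, slot $\pi_j$ is a collision under $[Qn]$, and $\pi_i\ne\pi_j$ for all other $i\in G$.

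Distinct isolated packets give distinct collisions under $[Qn]$, all in slots $t\le Rn$. By P1, the expected number of isolated packets is at most $\gamma Qn$. The definition is symmetric in the members of $G$, and $|G|>(Q-1)n$. Hence
\[
\Pr(1\text{ is isolated})\le\frac{\gamma Q}{Q-1}\le2\gamma .
\]

Suppose that $n$ is late and timely. Under $[Qn]$, packet $1$ sends in slot $\pi_1\le Rn$ and fails, so that slot is a collision. Therefore, either $1$ is isolated, or $\pi_j=\pi_1$ for some $j\in\{n+1,\dots,Qn\}$. Permuting the packets $n+1,\dots,Qn$ changes neither $\tau(n)$ nor $\tau(Qn)$. By~\eqref{eq:timely}, a union bound, and exchangeability,
\[
\Pr(n\text{ is late})\le\gamma^2+2\gamma+Qn\,\Pr(n\text{ is late and timely, and }\pi_{n+1}=\pi_1).
\]
On the last event, Lemma~\ref{lem:mono} shows that packets $1$ and $n+1$ both send in slot $\pi_1$ under $B\cup\{1,n+1\}=[n+1]$. Thus $\tau(n+1)>\tau(n)$, and so $n\in\cJ$.
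\end{proof}

A \defn{stay} is a maximal interval $\{a,\dots,b\}\subseteq\{n_0,\dots,M\}$ on which $\tau$ is constant. If a stay contains a timely size, then its right endpoint $b$ is timely, so either $b=M$ or $b$ is a jump. A stay is \defn{short} if $b$ is a jump and $b<Qa$. Let $U$ be the number of short stays.

\begin{lemma}\label{lem:short}
$E[\,|\cJ|\,]\le E[U]+2\gamma^2\Lambda'$.
\end{lemma}
\begin{proof}
Fix the schedules. We split $\cJ$ into two parts.

First, consider those $n\in\cJ$ for which $\{n+1,\dots,2n\}$ contains a timely size. Let $k(n)$ be the least one. The stay containing $k(n)$ begins after $n$, because $n$ is a jump. It ends before $Qn\le M$, because $\tau(k(n))\le2Rn<\tau(Qn)$. Hence this stay is short. If $n<n'$ both belong to this part, then $k(n)\le n'<k(n')$, since $n'$ is timely. As $n'$ is a jump, $k(n)$ and $k(n')$ lie in different stays. So this part has at most $U$ elements.

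Second, consider those $n\in\cJ$ for which no size in $\{n+1,\dots,2n\}$ is timely. These intervals are pairwise disjoint, since every element of $\cJ$ is timely. Each lies in $\{n_0,\dots,M\}$ and satisfies $\sum_{k=n+1}^{2n}1/k\ge1/2$. Combining the two parts,
\[
|\cJ|\le U+2\sum_{\substack{n_0\le k\le M\\ k\text{ not timely}}}\frac1k .
\]
Taking expectations and using~\eqref{eq:timely} completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $0<\gamma\le1/30$. If an acknowledgement-based algorithm is $(\gamma,R)$-efficient from some $n_0\ge1$, then $R>e^{1/\gamma-13}$.
\end{theorem}
\begin{proof}
Suppose instead that $R\le e^{H-13}$. Give each $n\in\{n_0,\dots,N\}$ weight $1/n$, so the total weight is $\Lambda$. Call $n$ \emph{early} if $\tau(Qn)\le\gamma Qn$, and \emph{regular} if it is neither early nor late. We bound the expected weight of each kind.

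\smallskip\noindent{\bf (1) Early sizes.} At most $\gamma Qn$ packets can succeed in slots $t\le\gamma Qn$. By exchangeability, $n$ is early with probability at most $\gamma$. The expected early weight is at most $\gamma\Lambda$.

\smallskip\noindent{\bf (2) Late sizes.} By Lemmas~\ref{lem:late} and~\ref{lem:short}, together with $2\gamma Q\le1$, the expected late weight is at most
\[
3\gamma\Lambda+Q\,E[\,|\cJ|\,]\le4\gamma\Lambda'+Q\,E[U].
\]

\smallskip\noindent{\bf (3) Regular sizes.} Assign each regular $n$ to the stay containing $Qn$. Since $\tau(Qn)\le2Rn\le RQn$, the size $Qn$ is timely. So only the $Z+1$ stays that end at a jump or at $M$ can receive weight, and $U$ of these are short. Note that for $0<\alpha\le\beta$, the sum of $1/n$ over the integers in $[\alpha,\beta]$ is at most $1+\ln(\beta/\alpha)$.

If $n$ is assigned to a stay on which $\tau=t$, then $\gamma Qn<t\le2Rn$. Equivalently, $t/(2R)\le n<t/(\gamma Q)$. The ratio of these endpoints is $2R/(\gamma Q)\le6e^{H-13}$. Hence every stay receives weight at most $1+\ln6+H-13\le H-10$.

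If $n$ is assigned to a short stay $\{a,\dots,b\}$, then $a/Q\le n<a$. So a short stay receives weight at most $1+\ln Q$. This is at most $H-10-Q$, because $Q\le H/2$ and $11+\ln(H/2)\le H/2$ for $H\ge30$.

The regular weight is therefore at most $(H-10)(Z+1)-QU$. By Lemma~\ref{lem:jumps}, its expectation is at most
\[
(H-10)(\gamma\Lambda'+\gamma+1)-Q\,E[U]\le(1-10\gamma)\Lambda'+H-Q\,E[U].
\]

When we add the three bounds, the terms $Q\,E[U]$ cancel, leaving $\Lambda\le(1-5\gamma)\Lambda'+H$. By~\eqref{eq:lambda}, this implies $5\gamma\Lambda'\le H+\ln Q\le2H$. Thus $\Lambda'\le2H^2/5$, which contradicts $\Lambda'\ge H^2/2$.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the tradeoff. Let $R^*(\gamma)$ be the infimum of all $R$ for which some acknowledgement-based algorithm has
\[
\Pr(\cC\le\gamma n\text{ and }\cW\le Rn)\to1\qquad\text{as }n\to\infty .
\]

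\begin{corollary}\label{cor:tradeoff}
For $0<\gamma<1/30$, we have $e^{1/\gamma-13}\le R^*(\gamma)\le e^{1/\gamma+10}$. Moreover, $R^*(\gamma)=\Theta(e^{1/\gamma})$ over the whole range $0<\gamma\le1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound for all $\gamma\le1$. Now let $\gamma<1/30$, and take an algorithm and a value $R$ as in the definition of $R^*(\gamma)$. In slots $t\le Rn$, the algorithm has at most $\gamma n+o(n)$ collisions in expectation, and it leaves $o(n)$ packets unfinished in expectation. So for each $\gamma'\in(\gamma,1/30]$, it is $(\gamma',R)$-efficient from some $n_0$. Apply Theorem~\ref{thm:lower} and let $\gamma'$ tend to $\gamma$. For $\gamma\ge1/30$, the trivial bound $R^*(\gamma)\ge1$ suffices.
\end{proof}

\begin{tcolorbox}[colback=white]
{\bf Result 1.} {\it For fixed $\gamma\in(0,1]$ and $n\to\infty$, the best high-probability guarantee of an acknowledgement-based algorithm with at most $\gamma n$ collisions is $\Theta(ne^{1/\gamma})$ slots.}
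\end{tcolorbox}

\section{Applying the Tradeoff to Execution Time}\label{sec:apply}

It remains to choose $\gamma$ for a given collision cost.

\begin{theorem}\label{thm:time}
Let $D\ge e^{14}$ be known to the packets, and let $H=\ln D+\ln\ln D+14$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=8mm]
\item If $n$ is sufficiently large and $D\le\exp(n^{1/5})$, then SGB, with $\ell$ chosen from $D$ alone, satisfies
\[
\cT\le\frac{nD}{\ln D-2\ln\ln D}+\frac{e^{10}\,nD}{\ln^2D}
\]
w.h.p.\ and in expectation.
\item For every acknowledgement-based algorithm and every $n_0\ge1$, some batch size $n$ with $n_0\le n\le n_0e^{H^2}$ has $E[\cT]>nD/H$.
\item For fixed $D$, no acknowledgement-based algorithm has $\Pr(\cT\le nD/H)\to1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{thm:upper} with $1/\gamma=\ln D-2\ln\ln D$, which lies between $1$ and $n^{1/5}$.

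For (b), note that $H>30$, and suppose that $E[\cT]\le nD/H$ throughout the range. Then $E[\cC]\le n/H$, and Markov's inequality gives $\Pr(\cW>DHn)\le1/H^2$. So the algorithm is $(1/H,DH)$-efficient from $n_0$. Theorem~\ref{thm:lower} gives $DH>e^{H-13}=eD\ln D$. This is impossible, because $\ln D\ge14$ implies $H\le2.5\ln D$.

For (c), such an algorithm would give $R^*(1/H)\le D/H$. By Corollary~\ref{cor:tradeoff}, however, $R^*(1/H)\ge eD\ln D$.
\end{proof}

\begin{tcolorbox}[colback=white]
{\bf Result 2.} {\it For large known $D$, the best execution time per packet that an acknowledgement-based algorithm can guarantee for all large $n$, w.h.p.\ or in expectation, is}
\[
\left(1\pm O\Big(\frac{\log\log D}{\log D}\Big)\right)\frac{D}{\ln D}.
\]
\end{tcolorbox}

\noindent{\bf Logarithmic Collision Cost.} Anderton et al.\ suggest that $D$ grows at least logarithmically with $n$, since packet headers must carry addresses. For $D=\Theta(\log n)$, both BEB and STB have execution time $\Theta(n\log n)$, whereas SGB has $O(n\log n/\log\log n)$. The lower bound covers this regime too. For $D=\lg n_0$, the range in Theorem~\ref{thm:time}(b) ends at $n_0^{1+o(1)}$, so $D=(1+o(1))\lg n$ throughout it.

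\section{Discussion}\label{sec:discussion}

We consider here how far the results depend on the model.

\medskip\noindent{\bf Would shared randomness or identifiers help?} No. With shared random bits, the schedules are still exchangeable, which is all that Theorem~\ref{thm:lower} uses. Next, suppose that packets have distinct identifiers from a finite universe of size at least $n_0e^{1/\gamma^2}$, and that P1 and P2 hold for every choice of identifiers. Assigning identifiers to packets $1,\dots,M$ by a uniformly random injection makes their schedules exchangeable, so the theorem applies again. This includes deterministic algorithms.

\medskip\noindent{\bf Why does the lower bound involve a range of batch sizes?} An algorithm can be tuned to any single $n$. One window of size $\lceil n/\gamma^2\rceil$ satisfies P1 and P2 for that $n$ with $R=O(1/\gamma^2)$. The exponential price arises because $n$ is unknown.

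\medskip\noindent{\bf What if packets can listen?} Then our lower bound does not apply. The algorithm of Biswas et al.~\cite{BCY24} uses ternary feedback in every slot, and its bound of $\tilde O(n\sqrt D)$ is smaller than ours once $D$ exceeds a sufficiently large power of $\log n$. We do not improve that bound. Instead, we show that it requires more than acknowledgements. Taking $D=\lg^a n_0$ for a large constant $a$ in Theorem~\ref{thm:time}(b), no acknowledgement-based algorithm has expected execution time $\tilde O(n\sqrt D)$.

\medskip\noindent{\bf Must $D$ be known exactly?} No. Suppose that SGB is tuned to a value $D'$ with $D^a\le D'\le D$, for a constant $a>0$. For large $D\le\exp(n^{1/5})$, Theorem~\ref{thm:upper} still gives $\cT=O(nD/\log D)$.

\medskip\noindent{\bf Does SGB improve WiFi in practice?} We make no such claim. Our bounds are asymptotic, we have not optimized their constants, and we have run no simulations.

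\section{Related Work}\label{sec:related}

{\bf Costly Collisions.} The closest work is that of Anderton, Chakraborty, and Young~\cite{ACY}, which extends~\cite{AY17}. The cost model, the first four rows of Table~\ref{table:bounds}, and the tradeoff question are taken from it.

Biswas, Chakraborty, and Young~\cite{BCY24} give the ternary-feedback algorithm discussed above, for $D$ at most polynomial in $n$. They also prove an $\tilde\Omega(n\sqrt D)$ lower bound for $D=\Omega(n^2)$. It applies to fair algorithms, in which all active packets send with a common probability in each slot. Our lower bound assumes weaker feedback, but it allows any distribution over schedules. Biswas and Young study collision costs in the wakeup problem, where one success suffices, for both static~\cite{BY26a} and dynamic~\cite{BY26b} arrivals.

\medskip\noindent{\bf Backoff without Collision Costs.} The number of slots used by windowed algorithms on a batch is analyzed in~\cite{BFHKL05,ZCY}. For packets that arrive over time, see~\cite{DKS22,CCDKPP26} on latency and~\cite{GL26} on the instability of backoff protocols.

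\medskip\noindent{\bf Techniques.} Our cleanup is a run of STB~\cite{GT92,GL85} that stops halving early. Truncated runs appear in~\cite{BKPY16}, and a run followed by repeated windows appears in~\cite{BCY24}. Randomly shifting a geometric sequence is a classical device in online search~\cite{KRT96}; here, each packet has its own shift. We apply bounded differences to collisions as in~\cite{ACY}. Lemma~\ref{lem:mono} is an elementary coupling for which we claim no novelty. Averaging over many scales of an unknown population is familiar from lower bounds for radio networks~\cite{KM98}. To our knowledge, the charging of jumps to collisions and the cancellation between late successes and short stays are new.

\section{Concluding Remarks and Open Questions}

For a single batch and acknowledgement-based algorithms, we have determined the tradeoff between collisions and slots up to a constant factor in the number of slots. This yields the optimal execution time up to lower-order terms as $D$ grows. Several questions remain. Does $R^*(\gamma)e^{-1/\gamma}$ converge as $\gamma\to0$, and if so, to what? How does the tradeoff change when $n$ is known to lie in a range narrower than Theorem~\ref{thm:lower} requires? Finally, does staggering help at the batch sizes and collision costs found in real wireless networks?

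\end{document}
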